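# WHICH MEASURES OF ACCURACY GUARANTEE AN IMMODEST METHOD?

Claude

*Autonomous unpublished manuscript*

> An inductive method is *immodest*, in David Lewis's sense, if on the available evidence it estimates no rival to be more accurate than itself. I determine which accuracy-measures guarantee that some method is immodest. Assume at least four hypotheses and a rich supply of possible evidence. Assume also that the measure is continuous, is fixed in advance of the evidence, leaves no method dominated, and is not locally constant at any hypothesis. Then either some two methods prefer each other on some evidence, or every nonempty compact class of methods has an immodest member on all evidence. The second alternative holds exactly when a method's prior for each hypothesis is, up to one normalizing factor, a nondecreasing function of its accuracy at that hypothesis. The logarithmic and spherical scores pass this test. The Brier score fails it, and so does Carnap's mean square error when applied to general priors over chances. For priors over the chance of one of two kinds, and smooth nonsingular measures, complete descriptions of samples are evidence enough to force the same classification. Finally, an improper measure that passes the test selects exactly one method on every sample, and that method is never dogmatic.

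Imagine that you have narrowed your choice of an inductive method to two candidates. You show them your evidence and ask each which of the two is more accurate. It would be no surprise if each named itself. But each may name the other.

Here is a case. There are four possible worlds, to which the methods give the prior probabilities

$$p=(.10,\ .20,\ .69,\ .01),\qquad q=(.04,\ .12,\ .49,\ .35).$$

Let the accuracy of $q$ at world $x$ be its Brier score, $2q_x-\sum_y q_y^2$. Changing from $p$ to $q$ gains $.0276$ at the first world and loses $.0124$ at the second. Your evidence says that one of these two worlds is actual. On that evidence $p$ puts the odds at 1 to 2, and so favors the change. But $q$ puts them at 1 to 3, and so favors changing back.

Lewis [11] argued that you can go on trusting a method only if it is immodest, since any other method tells you to abandon it. He found that exactly one of Carnap's λ-methods [1] is immodest under Carnap's measure of accuracy. Sometimes, however, it is the straight rule, which reaches certainty on almost no evidence. He proposed to enlarge the class of methods or change the measure, and left open how many methods would then be immodest. Our example shows that there may be none. So we need to know first which measures ensure that Lewis's demand can be met, whatever the candidates and whatever the evidence.

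Later discussion took another direction. Spielman [15] urged that accuracy be assessed only in circumstances compatible with the evidence; see also Lewis's reply [12]. If one scores the credences held after conditioning, and uses a proper score, then every probabilistic method is immodest. That fact has been put to good use by Greaves and Wallace [8] and Joyce [10], but it leaves immodesty unable to choose among methods. I keep to Lewis's original arrangement. The measure is fixed beforehand and rates the method as a whole, and the evidence enters only when accuracy is estimated. So far as I know, the question of existence has not been settled for that arrangement.

Let the hypotheses form a compact metric space $H$ with at least four points; $H$ may be finite. Fix a probability measure $\nu$ that gives positive weight to every nonempty open set. Integrals are taken with respect to $\nu$. A *method* is a positive continuous probability density $q$ on $H$, and the distance between methods is $\max|\log p-\log q|$. Each piece of evidence $e$ has a measurable likelihood $\ell_e:H\to[0,1]$, with positive integral, on which all methods agree. Call the possible evidence *rich* if every continuous function from $H$ to $[0,1]$ is an $L^1$ limit of likelihoods.

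Our chief example is *sampling*. There is an infinite sequence of things, each of one of $k$ kinds. A hypothesis $x=(x_1,\dots,x_k)$ gives the chances of the kinds, independently for each thing. We suppose that $\nu$ gives no weight to the hypotheses that make one kind certain. The evidence may be any proposition about finitely many things.

This evidence is rich. To see it, use von Neumann's device: pair off the things, discard pairs that agree in kind, and record for each remaining pair whether the lower-numbered kind comes first. Under almost every hypothesis these records are fair coin tosses, and so define a uniform random number $W$. Given a continuous $\ell$, the proposition that $W$ is at most the value of $\ell$ at the limiting frequencies has likelihood $\ell$. That proposition can be approximated in probability by propositions about finitely many things, whose likelihoods then approximate $\ell$ in $L^1$.

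An *accuracy-measure* gives a real number $A(q,x)$ for each method and hypothesis. Write $A(q)$ for the function $A(q,\cdot)$. I assume three things about it.

(A1) $A(q)$ is continuous on $H$, and depends continuously on $q$ in the uniform norm.

(A2) If $A(q)\ge A(p)$ everywhere, then $A(q)=A(p)$.

(A3) For no $x$ is $A(\cdot,x)$ constant on a nonempty open set of methods.

Assumption (A2) is a weak form of Joyce's requirement that no coherent credence be dominated [10]. A measure is *proper* if $\int pA(q)\le\int pA(p)$ for all $p$ and $q$, and *strictly proper* if equality requires $p=q$. Every continuous proper measure satisfies (A2). On a finite $H$, every continuous strictly proper measure also satisfies (A3), since mixing a method with certainty in $x$ raises its accuracy at $x$. But I do not assume propriety, and for the main theorem I assume no differentiability.

Method $p$ estimates the accuracy of $q$, on $e$, to be $\int\ell_e\,pA(q)\big/\int\ell_e\,p$. We may therefore define:

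(D1) $p$ *defers to* $q$ on $e$ iff $\int\ell_e\,p\,[A(q)-A(p)]>0$.

(D2) A member of a class $M$ of methods is *immodest* in $M$ on $e$ iff it defers on $e$ to no member of $M$.

(D3) $A$ is *stable* iff every nonempty finite class has an immodest member on every piece of evidence.

(D4) $A$ is *quasi-local* iff there are a positive function $\mu$ on methods and, for each $x$, a positive continuous nondecreasing function $a_x$ on the range of $A(\cdot,x)$, such that always

$$q(x)=\mu(q)\,a_x\big(A(q,x)\big).\tag{1}$$

When the $a_x$ are strictly increasing, (1) says that accuracy at $x$ depends only on the rescaled prior $q(x)/\mu(q)$. The logarithmic score $\log q(x)$ is quasi-local, with $\mu=1$. So are the pseudospherical scores $(q(x)/\|q\|_\gamma)^{\gamma-1}$, for $\gamma>1$, with $\mu(q)=\|q\|_\gamma$; the spherical score is the case $\gamma=2$ (see [6]).

Which measures are stable, if the evidence is rich? Exactly the quasi-local ones. Under any other measure, stability already fails in a class of two methods.

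We begin with the easier half. Suppose (1) holds; then $\mu$ is continuous. Fix a method $q_0$, and let $F_x(c)$ be the integral of $a_x$ from $A(q_0,x)$ to $c$. Since $a_x$ is nondecreasing,

$$\frac{p(x)}{\mu(p)}[A(q,x)-A(p,x)]\le F_x(A(q,x))-F_x(A(p,x))\le\frac{q(x)}{\mu(q)}[A(q,x)-A(p,x)].\tag{2}$$

For $c$ interior to its domain, $a_x(c)$ is the supremum of $q(x)/\mu(q)$ over those $q$ in a countable dense set for which $A(q,x)<c$. Hence $F_x(A(q,x))$ is measurable in $x$. It is bounded by (2). Put

$$\Phi_e(q)=\int\ell_e(x)\,F_x(A(q,x))\,d\nu(x).$$

By (2), $\Phi_e$ is continuous, and

$$\Phi_e(q)-\Phi_e(p)\ \ge\ \frac1{\mu(p)}\int\ell_e\,p\,[A(q)-A(p)].\tag{3}$$

So whenever $p$ defers to $q$, the value of $\Phi_e$ is greater at $q$. Any method that maximizes $\Phi_e$ in a compact class $M$ is therefore immodest in $M$.

Now let $q_1,q_2,\dots$ be a *regress* in a compact class $M$: each $q_{n+1}$ is a member of $M$ to which $q_n$ gives the highest estimate. Let $G(p)$ be the maximum over $q\in M$ of the integral in (D1). It is continuous and nonnegative. By (3), $\sum_nG(q_n)/\mu(q_n)$ is finite. So $G$ vanishes at every limit point of the regress, and every such point is immodest.

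For the logarithmic score, $\Phi_e(q)$ is, up to a constant, the probability that $q$ gives to $e$. The regress is then the EM algorithm, and (3) is a form of its well-known ascent property [4]. The converse, to which we now turn, thus also tells us which scores can replace the logarithm in that algorithm with no risk of cycling.

Suppose that the evidence is rich and that no two methods ever defer to each other. For any continuous function $u$ on $H$, let $q_u=e^u/\int e^u$ and $S_x(u)=A(q_u,x)$. In passing from $u$ to $v$, say that $x$ *gains* if $S_x(v)>S_x(u)$ and *loses* if $S_x(v)<S_x(u)$. Write $\delta=v-u$. We establish six claims.

(4) *If $x$ gains and $y$ loses, then $\delta(x)>\delta(y)$.*

Suppose first that $\delta(x)<\delta(y)$. Put $p=q_u$, $q=q_v$, and $\Delta=A(q)-A(p)$. Choose $r$ strictly between $q(x)/p(x)$ and $q(y)/p(y)$. Near $x$ we have $\Delta>0$ and $q<rp$; near $y$ we have $\Delta<0$ and $q>rp$. Take continuous nonnegative bumps supported in these two neighborhoods, and weight them so that their sum $\ell$ satisfies $\int\ell p\Delta=0$. Then

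$$\int\ell q\Delta=\int\ell\,(q-rp)\,\Delta<0.$$

Increasing the weight of the first bump slightly, we obtain $\int\ell p\Delta>0>\int\ell q\Delta$. Scale $\ell$ so that $\ell\le1$. By richness, some $\ell_e$ satisfies the same two inequalities, and on $e$ the methods defer to each other. So $\delta(x)\ge\delta(y)$. If equality held, a small change in $v$ would make $\delta(x)<\delta(y)$ while $x$ still gained and $y$ still lost. This proves (4).

(5) *If $\delta$ is not constant, some hypothesis gains and some hypothesis loses.*

By (A2), the only alternative is that $S(u)=S(v)$. Suppose so, and take $x,y$ with $\delta(x)\ne\delta(y)$. Let $w=u+\delta/2$. If $S(w)\ne S(u)$, then by (A2) there are a gainer and a loser from $u$ to $w$. They exchange roles from $w$ to $v$, and (4) gives each of them a greater $\delta$ than the other. So $S(w)=S(u)=S(v)$.

By (A3) and continuity, there are arbitrarily small $\eta$ such that both $S_x$ and $S_y$ change in passing from $w$ to $w+\eta$. In that passage there are both gainers and losers. They are the same if we start from $u$ or from $v$ instead. Applying (4) from both starting points, we find for any gainer $z$ and loser $z'$ that

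$$|\delta(z)-\delta(z')|<2(\eta(z)-\eta(z'))\le4\|\eta\|.$$

Each of $x,y$ is a gainer or a loser. Hence $|\delta(x)-\delta(y)|\le8\|\eta\|$, which is false for small $\eta$.

(6) *If $\delta$ is not constant, some hypothesis at which $\delta$ is greatest gains, and some hypothesis at which it is least loses.*

By (5), some $y$ gains. It suffices to show that any $x$ with $\delta(x)>\delta(y)$ gains too; the statement about losing follows by exchanging $u$ and $v$. By (4), $x$ does not lose. Suppose $S_x(u)=S_x(v)$. Choose $w$ on the segment from $u$ to $v$ with $S_y(u)<S_y(w)<S_y(v)$. For all $w'$ near $w$, $y$ gains both from $u$ to $w'$ and from $w'$ to $v$, and in each step the increment is larger at $x$ than at $y$. So by (4), $S_x(u)\le S_x(w')\le S_x(v)$. Thus $S_x$ is constant near $w$, contrary to (A3).

Claim (6) is a relative of principles that Fallis and P. J. Lewis [5] urge against the Brier score, for instance that eliminating a false hypothesis should not reduce accuracy. Here it is a consequence of stability.

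(7) *If $x$ does not gain and $y$ does not lose, then $\delta(x)\le\delta(y)$.*

We may suppose $x\ne y$. Take a continuous $\varphi$ that is greatest only at $y$ and least only at $x$. By (6), $y$ gains and $x$ loses from $v$ to $v+\varepsilon\varphi$, and hence also from $u$ to $v+\varepsilon\varphi$. Apply (4), and let $\varepsilon$ decrease to $0$.

(8) *For distinct $x,y,z$, the map $u\mapsto(S_x(u),S_y(u),S_z(u))$ is open.*

Take continuous $\varphi_1,\varphi_2,\varphi_3$ with values in $[0,1]$ and disjoint supports, equal to $1$ only at $x,y,z$ respectively, and all vanishing at some fourth hypothesis. For fixed $u$, restrict the map to the functions $u+\sum t_i\varphi_i$. Given two of these, order them so that their difference has a positive coefficient. That difference is not constant, and is greatest only at points among $x,y,z$. By (6), one of the three gains. So the restriction is a continuous injection of $\mathbb R^3$ into $\mathbb R^3$. By Brouwer's theorem on invariance of domain, it is open. This proves (8).

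(9) *Every level set of $S_x$ is path-connected.*

Let $S_x(u)=S_x(v)=c$, and put $\psi=-|\delta-\delta(x)|-\operatorname{dist}(\cdot,x)$. For $0\le\tau\le1$, both $\psi$ and $\tau\delta+\psi$ are greatest only at $x$, while $\tau\delta-\psi$ is least only at $x$. By (6), $S_x(u+\tau\delta+t\psi)$ is strictly increasing in $t$, is below $c$ at $t=-1$, and is above $c$ at $t=1$. So it equals $c$ at a unique $t(\tau)$, which is continuous in $\tau$ and vanishes at $0$ and $1$. This gives the required path.

It remains to put these claims together. The plan is familiar from the theory of separable utility [3, 7]: if the trade-off between any two coordinates depends on those two alone, it splits into a contribution from each.

By (8), the range $I_x$ of $S_x$ is an open interval, and for $x\ne y$ the range $D_{xy}$ of $(S_x,S_y)$ is open in the plane. By (9), the horizontal and vertical sections of $D_{xy}$ are intervals. By (7), there is a function $R_{xy}$ on $D_{xy}$ with

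$$u(x)-u(y)=R_{xy}(S_x(u),S_y(u)),$$

nondecreasing in its first argument and nonincreasing in its second. It is continuous because $(S_x,S_y)$ is an open map. For any $u$ and distinct $x,y,z$, (8) shows that throughout some box around $(S_x(u),S_y(u),S_z(u))$,

$$R_{xy}(c_1,c_2)=R_{xz}(c_1,c_3)-R_{yz}(c_2,c_3).\tag{10}$$

Holding $c_3$ fixed, we see that $R_{xy}$ is locally the sum of a function of $c_1$ and a function of $c_2$.

Fix $x$. Call a function $R_{xy}(\cdot,c_2)$, with $y\ne x$ and $c_2$ fixed, a *chart*. The domains of the charts are open intervals covering $I_x$. Any two charts differ by a constant on their overlap. It is enough to check this near each point $c$ of the overlap.

If the charts use the same $y$, with values $c_2$ and $c_2'$, the segment from $(c,c_2)$ to $(c,c_2')$ lies in $D_{xy}$. Cover it by finitely many rectangles on which $R_{xy}$ is a sum, and the assertion follows. If they use different hypotheses $y$ and $z$, choose $u$ with $S_x(u)=c$. By the first case we may replace them by the charts with values $S_y(u)$ and $S_z(u)$, and then (10) applies.

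Since $I_x$ is an interval, the charts piece together into one function $\alpha_x$ on $I_x$ that differs from each by a constant. It is continuous and nondecreasing. For each $y\ne x$, the difference $\alpha_x(c_1)-R_{xy}(c_1,c_2)$ depends on $c_2$ alone; call it $\alpha_y(c_2)$. This function too is continuous and nondecreasing. We now have

$$u(y)-\alpha_y(S_y(u))=u(x)-\alpha_x(S_x(u))\qquad\text{for all }y.$$

Put $u=\log q$, call the common value $\log\mu(q)$, and let $a_y=e^{\alpha_y}$. That is (1). We have proved:

> *Theorem 1.* Let $H$ have at least four points, let the evidence be rich, and let $A$ satisfy (A1)–(A3). The following are equivalent.
>
> (a) No two methods defer to each other on any evidence.
>
> (b) $A$ is stable.
>
> (c) Every nonempty compact class has an immodest member on every piece of evidence.
>
> (d) For each $e$ there is a continuous function on methods that is greater at $q$ than at $p$ whenever $p$ defers to $q$ on $e$.
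>
> (e) $A$ is quasi-local.
>
> When these hold, every limit point of a regress in a compact class is immodest.

Richness was used only to prove (e) from (a). A quasi-local measure is stable for any supply of evidence, including the finite supply in Lewis's finite universe.

The theorem excludes much of what one might have tried. Consider first the measure that Lewis took from Carnap. In the sampling model, with $H$ the whole simplex of chances and $\nu$ uniform, it is

$$A_t(q,x)=-\frac1k\sum_j\ell_j(x)\sum_i\big(E_q(x_i\mid j)-x_i\big)^2,\tag{11}$$

where $j$ ranges over complete descriptions of $t$ things. It is continuous. It is proper, since conditional expectations minimize square error. Its value at $x$ tends to $0$ as $q$ concentrates at $x$, and to a negative number as $q$ concentrates at any other interior point. Being analytic along lines in the space of functions $u$, it therefore satisfies (A3).

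Now (1) implies that two methods with the same accuracy everywhere are identical. But (11) depends only on the probabilities that $q$ gives to descriptions of $t+1$ things. In general, the likelihoods of descriptions of $T$ things span a space of dimension at most $\binom{T+k-1}{k-1}$, which includes the constants. If $H$ has more points than that, some nonzero continuous $f$ is orthogonal to them all. The methods $1$ and $1+\varepsilon f$ then agree about the first $T$ things. Hence:

> *Corollary 1.* In the sampling model, a measure satisfying (A1)–(A3) is unstable if it depends only on a method's probabilities for $T$ things and $H$ has more than $\binom{T+k-1}{k-1}$ points. In particular, every $A_t$ is unstable.

So the existence of an immodest method in Lewis's theorem depended on his restriction to the λ-methods. Nor will a different penalty for errors of estimation help, so long as (A1)–(A3) hold and the samples on which methods are tested are bounded in size.

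Consider next the additive measures favored in recent epistemology. Let $H$ be finite, and write $q_x$ for the probability of $x$. Suppose

$$A(q,x)=s(q_x,1)+\sum_{y\ne x}s(q_y,0),$$

where $s$ is a continuous strictly proper score for a single proposition. Put $\phi(c)=s(c,1)-s(c,0)$ and $\kappa(c)=-s(c,0)$. By Savage's representation [14], $\phi$ is strictly increasing and $d\kappa=c\,d\phi$. We have $A(q,x)=\phi(q_x)-K(q)$, where $K(q)=\sum_y\kappa(q_y)$.

We need Pexider's observation: if $f(\sigma)+g(\tau)$ depends only on $\sigma+\tau$ throughout a rectangle, and $f$ is continuous, then $f$ is affine. (For small $\varepsilon$, the increment $f(\sigma+\varepsilon)-f(\sigma)$ equals $g(\tau+\varepsilon)-g(\tau)$, and so does not depend on $\sigma$.)

Suppose $A$ is stable, and that $\kappa$ is affine on no neighborhood of some $c<1/2$. Then we can find pairs $(\sigma,\tau)$ and $(\sigma',\tau')$ with the same sum but different values of $\kappa(\sigma)+\kappa(\tau)$, with $\sigma,\sigma'$ as near $c$ and $\tau,\tau'$ as near $0$ as we please. Use them as the probabilities of hypotheses 3 and 4 in two methods that otherwise agree and that give probability $c$ to hypothesis 1. These methods have different values of $K$.

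Vary $q_1$ slightly in both, at the expense of $q_3$, and take mixtures. Then $(q_1,K)$ covers a rectangle, whose first side is a neighborhood of $c$, while $q_2$ stays fixed. By (1), with the weights of $\nu$ absorbed into the $a_x$,

$$\log q_1+\big[\log a_2(\phi(q_2)-K)-\log q_2\big]=\log a_1(\phi(q_1)-K).$$

Apply Pexider's observation to the variables $\phi(q_1)$ and $-K$. It shows that $\phi$ is an affine function of the logarithm near $c$. Since $d\kappa=c\,d\phi$, $\kappa$ is affine there after all. So $\kappa$ is affine on $(0,1/2]$, and $\phi$ is logarithmic there.

> *Corollary 2.* Let $H$ be finite with at least four points, and let the evidence be rich. A stable additive measure of the above form is a positive affine transform of the logarithmic score on all methods that give no hypothesis more than $1/2$. If $s$ is analytic on $(0,1)$, this holds on all methods.

The other proper stable measures also have a simple description. Let $A$ be quasi-local, and let $\Phi$ be the function $\Phi_e$ with likelihood $1$. If $\Phi$ is constant, (3) shows that $A$ is proper. Conversely, if $A$ is proper, integrating (2) gives

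$$|\Phi(q)-\Phi(p)|\le\max\Big(\frac1{\mu(p)},\frac1{\mu(q)}\Big)\int(q-p)[A(q)-A(p)].$$

Divide the segment between any two methods into $n$ equal steps. By uniform continuity each step contributes $o(1/n)$, so $\Phi$ is constant.

In that case, suppose $\int p[A(q)-A(p)]=0$. The first inequality in (2) is then an equality for almost all $x$. So $a_x$ has the same value at $A(p,x)$ and $A(q,x)$, and (1) gives $p=q$.

> *Corollary 3.* A quasi-local measure satisfying (A1) is proper iff $\int F_x(A(q,x))\,d\nu(x)$ is the same for all $q$. It is then strictly proper.

The functions $F_x$ are increasing and convex. Scores confined in this way to a level surface of an additive function are known from the constant-utility market makers of Chen and Pennock [2]. Under the assumptions of Theorem 1, they are the only proper scores that guarantee an immodest method.

You may object that the evidence used to prove (4) was contrived. Lewis's theorem concerned complete descriptions of samples. Might more measures be stable if we admitted only those? For two kinds and sufficiently regular measures, they would not.

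Identify a hypothesis with the chance $x$ of the first kind. The likelihoods of complete descriptions are then $x^i(1-x)^j$. Call $A$ *smooth* if, on each finite-dimensional space of functions $u$, $S_x(u)$ has derivatives of all orders in $u$, jointly continuous in $u$ and $x$. Call it *nonsingular* if, at every $u$, the differentials $dS_x,dS_y,dS_z$ are linearly independent whenever $x,y,z$ are distinct. The logarithmic score has both properties. Differential forms below are understood by restriction to finite-dimensional affine subspaces.

Suppose $A$ is smooth, and is stable on complete descriptions. Take such a description, with likelihood $\ell$, and a three-dimensional affine subspace. Put $\eta_x=q_u(x)\,dS_x$ and $\omega=\int\ell(x)\,\eta_x\,d\nu(x)$. I claim that $\omega\wedge d\omega=0$. The argument is that of Ville's cycles in consumer theory [9].

If $\omega\wedge d\omega\ne0$ at a point, Darboux's theorem gives local coordinates centered there in which $\omega=dZ-Y\,dX$. On the small closed curve

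$$(X,Y,Z)=\big(r\cos\tau,\ r\sin\tau,\ \tfrac14r^2\sin2\tau\big),$$

the form $\omega$ has the constant value $r^2/2$ on the tangent. Divide the curve into equal parameter steps of length $h$. For each step, the integral in (D1) is $hr^2/2+o(h)$, uniformly. So for small $h$ each method defers to the next, and we have a finite class with no immodest member. This proves the claim.

Now $2\,\omega\wedge d\omega=\iint\ell(x)\ell(y)\,B(x,y)$, where

$$B(x,y)=\eta_x\wedge d\eta_y+\eta_y\wedge d\eta_x=q_u(x)q_u(y)\;dS_x\wedge dS_y\wedge d\big(u(x)-u(y)\big).\tag{12}$$

At each $u$, the coefficient of $B$ is a continuous symmetric function of $x$ and $y$. It is orthogonal to every monomial in $xy$ and $(1-x)(1-y)$. These two quantities determine the unordered pair $\{x,y\}$. So the Stone–Weierstrass theorem gives $B=0$. As the subspace was arbitrary, *the differentials $dS_x$, $dS_y$ and $d(u(x)-u(y))$ are always linearly dependent.*

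Suppose further that $H=[0,1]$ and that $A$ is nonsingular. We can then write

$$d(u(x)-u(y))=b_{xy}\,dS_x-b_{yx}\,dS_y.$$

Adding these equations around a triple shows that $b_{xy}$ does not depend on $y$; call it $b_x$. By Cramer's rule it is smooth in $u$. The form $\xi=du(x)-b_x\,dS_x$ is the same for all $x$. Since $d\xi=-db_x\wedge dS_x$, the two-form $d\xi$ has zero wedge product with each of three independent one-forms, and so vanishes. Integrating from the origin, we obtain a function $m$ with $dm=\xi$. Putting $L_x(u)=u(x)-m(u)$, we have

$$dL_x=b_x\,dS_x.\tag{13}$$

Note that $e^{L(u)}$ is a positive multiple of $q_u$, and may replace it in (D1).

Next, $b_x\ge0$. For fixed $u$, (13) shows that $b_x$ is continuous in $x$. If it is ever negative, it is negative on an open interval $N\subset(0,1)$. Since polynomials are dense, some complete description makes the functional $\omega'=\int\ell\,e^L\,dS$ nonzero at $u$. Choose $\chi$ with $\omega'(\chi)=1$. Choose a nonzero $\varphi$ supported in $N$ with $\xi(\varphi)=\omega'(\varphi)=0$. Then $dL(\varphi)=\varphi$, and

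$$Q=\int\ell\,e^L\,\varphi\;dS(\varphi)=\int_N\ell\,e^L\,\varphi^2/b<0.$$

Let $v=u+\varepsilon\varphi+\sigma\varepsilon^2\chi$. By Taylor's theorem, for a constant $g$ independent of $\sigma$,

$$\int\ell\,e^{L(u)}[S(v)-S(u)]=\varepsilon^2(g+\sigma)+o(\varepsilon^2),$$

$$\int\ell\,e^{L(v)}[S(u)-S(v)]=-\varepsilon^2(g+\sigma+Q)+o(\varepsilon^2).$$

If $0<g+\sigma<-Q$ and $\varepsilon$ is small, the two methods defer to each other. So $b_x\ge0$.

Next, if $\delta$ is greatest only at $x$, then $dS_x(\delta)>0$. Otherwise (13) gives $\delta(x)\le\xi(\delta)$, and hence $dS_y(\delta)<0$ for every $y\ne x$. Choose $\varphi$ with $dS_x(\varphi)<0$. For small $\varepsilon>0$, $dS_y(\delta+\varepsilon\varphi)$ is negative for all $y$: near $x$ by the choice of $\varphi$, and elsewhere by compactness. A short step in that direction lowers accuracy everywhere, contrary to (A2).

The proof of (9) now applies, and by the implicit function theorem its path is smooth. By (13), $L_x$ is constant along that path. So $L_x=\alpha_x(S_x)$ for some function $\alpha_x$. Moving in a direction that is greatest only at $x$, we see that $\alpha_x$ is differentiable, with derivative $b_x\ge0$. Thus $A$ is quasi-local.

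> *Theorem 2.* In the sampling model with two kinds, admit as evidence only complete descriptions of samples. Let $A$ be smooth and satisfy (A1)–(A3).
>
> (a) If $A$ is stable, then $dS_x$, $dS_y$ and $d(u(x)-u(y))$ are linearly dependent for all $u,x,y$.
>
> (b) If $H=[0,1]$ and $A$ is nonsingular, then $A$ is stable iff it is quasi-local.

Part (a) is enough to convict both of our earlier suspects. Take the Brier score on any finite set of four or more chances in $(0,1)$. For the first two hypotheses, the three differentials are proportional to

$$dq_1-\sum q_y\,dq_y,\qquad dq_2-\sum q_y\,dq_y,\qquad dq_1/q_1-dq_2/q_2.$$

They are independent, on vectors summing to zero, whenever $q_1\ne q_2$ and $q_3\ne q_4$.

For Carnap's measure (11) with $t\ge1$, take $u=0$ and the hypotheses $1$ and $0$. Then $dS_1$ and $dS_0$ are nonzero multiples of integration against

$$x^t\Big(x-\frac{t+1}{t+2}\Big)\qquad\text{and}\qquad(1-x)^t\Big(x-\frac1{t+2}\Big).$$

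These polynomials are independent, and no combination of them represents $\varphi\mapsto\varphi(1)-\varphi(0)$. So under either measure there are a complete description of a sample and a finite class of methods in which none is immodest.

Stability is not all that Lewis wanted. He wanted immodesty to help us choose, and to choose something reasonable. Can a stable measure do that when all methods compete?

Not if it is proper. By Theorem 1 and Corollary 3 it is then strictly proper. Let $\ell_e$ be continuous and not constant, let $p$ be any method, and take $q$ proportional to $p(1+\ell_e)$. Strict propriety gives

$$\int p(1+\ell_e)[A(q)-A(p)]>0>\int p\,[A(q)-A(p)].$$

So $p$ defers to $q$. No method is immodest in the class of all methods.

But Theorem 1 does not require propriety. For $\beta>0$, consider

$$A(q,x)=-q(x)^{-\beta}.$$

This measure is quasi-local and satisfies (A1)–(A3). It punishes a method for neglecting the truth more severely than the logarithmic score does. Let $H$ be the whole simplex, and let $\nu$ be the Dirichlet measure with all parameters equal to $\theta/k$, for some $\theta>0$. We can now afford to widen the competition to all densities that are positive almost everywhere, allowing estimates to be $-\infty$. This class includes every λ-method with $0<\lambda<\infty$.

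Let $e$ be any consistent proposition about finitely many things, and let $w=\ell_ep$. Hölder's inequality gives

$$\int w^{1/(1+\beta)}\le\Big(\int w\,q^{-\beta}\Big)^{1/(1+\beta)},$$

with equality exactly when $q$ is proportional to $w^{1/(1+\beta)}$. That $q$ is therefore the one method to which $p$ gives the highest estimate. It is $p$ itself exactly when $p$ is proportional to $\ell_e^{1/\beta}$.

After $n$ steps of the regress from $p$, we hold the density proportional to $\ell_e^{(1-r^n)/\beta}p^{r^n}$, where $r=1/(1+\beta)$. These functions are bounded by $1+p$, so after normalization they converge in $L^1$ to the immodest density. Finally, if $e$ describes $s$ things, $s_i$ of them of kind $i$, the immodest method's posterior is Dirichlet with parameters $\theta/k+(1+1/\beta)s_i$.

> *Theorem 3.* Under the measure $-q(x)^{-\beta}$, with $\nu$ as above, exactly one almost everywhere positive density is immodest among all such densities on each consistent proposition about finitely many things. Every regress converges to it in $L^1$. It is certain of no proposition about finitely many things that the evidence does not entail. On a complete description of a sample, it gives the next thing's being of kind $i$ the probability
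> $$\frac{s_i+\lambda/k}{s+\lambda},\qquad\text{where }\lambda=\frac{\theta\beta}{1+\beta}>0.$$

Thus the straight rule is avoided even on empty and uniform samples. There is a price. The chosen method changes with the evidence, and its posterior counts that evidence $1+1/\beta$ times; it is a power posterior of the sort studied in statistics (see [13]). Its predictions of the next thing agree with a λ-method, but its joint predictions of several things need not. And the parameters $\beta$ and $\theta$ must still be chosen. I do not claim that the theorem justifies a particular value of $\lambda$.

In sum, anyone who demands immodesty, in Lewis's sense, needs a measure under which the demand can be met. Given four hypotheses, rich evidence and assumptions (A1)–(A3), the measures that always meet it are exactly the quasi-local ones. Under them, following a method's advice never leads in a circle; under every other, two methods can send you back and forth. The stable measures that are proper leave no method immodest, on an informative sample, once all methods compete. But some improper ones leave exactly one, and it is not dogmatic. So the two remedies that Lewis proposed, a wider class and a new measure, can succeed together.
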